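\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Multiple Descent at Unbounded Degree:\\ A Gaussian Hard Edge from Pairwise Inner Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning curve of dot-product kernel regression can peak whenever the number of samples $m$ reaches the dimension $N$ of the polynomials of some degree $r$. We find the exact law of these peaks for polynomial kernels on the sphere in $\R^d$ at all degrees $r=O(d)$, that is, for up to exponentially many samples. Without a ridge, the test error at $m=N+a$, divided by $N$ and by the effective noise variance, converges in law to $1/\chi^2_{|a|+1}$. Hypercontractivity, on which the fixed-degree theory rests, fails at such degrees. We replace it by a universality theorem for smallest singular values whose hypotheses concern only norms and pairwise inner products of the rows, and which survives tensor products with no loss in the constants. It follows that $n^p$ random simple tensors in $(\R^n)^{\otimes p}$ obey Edelman's law at every order $p$, for spherical factors with $n\ge2$ and for sign factors with $n\ge7$. The number $7$ is optimal. For these factors we also confirm a conjecture of Vershynin. On the Boolean cube we find the sharp degree threshold, $r\approx0.110\,d$, for interpolation at $N$ independent points.
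\end{abstract}

\section{Introduction}
More data can make a kernel method worse. For dot-product kernels on the sphere, Xiao, Hu, Misiakiewicz, Lu and Pennington \cite{xiao} computed the test error in each regime $m\propto d^r$ and found a peak for each degree $r$. Its height grows like $\xi^{1/2}$, where $1/\xi$ is the effective ridge, and their simulations place it at the dimension of the polynomials of degree at most $r$. Their wider aim was to connect high-dimensional asymptotics with the classical limit $m\to\infty$. This leads to two questions. What is the peak when the ridge is removed and the formula diverges? And does the answer persist far along the learning curve, where $r$ grows with $d$?

The formula of \cite{xiao} comes from a Marchenko--Pastur law for spherical harmonics, also obtained in \cite{luyau,mis}. It was extended to deterministic labels in \cite{ms}. These works keep the degree bounded, and their learning curves need a positive effective ridge. Local laws \cite{fan,ma} and Tracy--Widom limits \cite{tw} are now known for dependent coordinates under concentration of quadratic forms. The unregularized peak depends instead on the smallest singular values of a nearly square matrix, the \emph{hard edge}. Edelman \cite{edelman} found the law of the smallest one for Gaussian matrices, and Tao and Vu \cite{tv} proved universality for independent entries. For estimates in the log-concave case see \cite{flm}.

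Much less is known for features of growing degree. Abbe, Shpilka and Wigderson \cite{asw} proved that $(1-o(1))N$ random Boolean feature vectors are linearly independent when $r=o(\sqrt{d/\log d})$. Vershynin \cite{ver} proved that $(1-o(1))n^p$ random simple tensors are well conditioned when $p=o(\sqrt{n/\log n})$. He conjectured the same for $p=O(n)$, and noted that even linear independence was unknown there. One obstacle is that the ratio of the $L^4$ and $L^2$ norms of a polynomial can be exponential in its degree. For tensors of large order, even the Bai--Zhou condition \cite{bz} behind the global law in \cite{xiao} fails.

Our approach is to show that the data remove the badly behaved polynomials. Under two conditions on the kernel, \emph{every} function in the feature space that vanishes on all but a few of $N$ samples is nearly Gaussian.

\subsection{Contributions}
\begin{enumerate}
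\item Spherical harmonics of any degree $r=O(d)$ have the hard edge of a Gaussian matrix (Theorem~\ref{thm:sphere}). This follows from a general theorem with no hypercontractivity assumption and an optimal incoherence exponent (Theorem~\ref{thm:general}).
\item We obtain the limit law of the test error at each of these peaks, for deterministic labels and for zero or critically small ridge (Theorem~\ref{thm:peak}).
\item Random simple tensors of arbitrary order have a Gaussian hard edge. This proves Vershynin's conjecture for sign and spherical factors, with no restriction on the order (Theorem~\ref{thm:tensor}).
\item On the Boolean cube the same conclusions hold up to a sharp linear threshold in the degree (Theorem~\ref{thm:cube}).
\end{enumerate}
The regime $r/d\to\infty$ on the sphere, which includes fixed dimension, is not covered.

\section{Notation and Setup}
Let $x$ be uniform on the unit sphere of $\R^d$. Let $Y_k(x)\in\R^{N(d,k)}$ list an orthonormal basis of the spherical harmonics of degree $k$. The addition theorem gives $\ip{Y_k(x),Y_k(x')}=N(d,k)Q_k(\ip{x,x'})$, where $Q_k$ is the Legendre polynomial in dimension $d$ with $Q_k(1)=1$. Given a set of degrees $\mathcal K\subseteq\{0,\dots,r\}$ containing $r$, put
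\begin{equation}\label{eq:features}
y(x)=(Y_k(x))_{k\in\mathcal K}\in\R^N,\qquad N=\sum_{k\in\mathcal K}N(d,k).
\end{equation}

More generally, let $y$ be a random vector in $\R^N$, with $N\to\infty$, and let $y'$ be an independent copy. Let $Y$ be the $m\times N$ matrix whose rows are independent copies of $y$. Its squared singular values are $\lambda_1\le\dots\le\lambda_{\min(m,N)}$. We write $|\cdot|$ for the Euclidean norm.

If $y$ is standard Gaussian and $a=m-N$ is fixed, the numbers $N\lambda_j$ converge jointly in law to points $0<\Lambda_1<\Lambda_2<\cdots$ whose law depends only on $|a|$ \cite[Theorem 1]{rr}. For $a=0$, Edelman's law is $\P(\Lambda_1>t)=e^{-t/2-\sqrt t}$. We say that $y$ has a \emph{Gaussian hard edge} if the following two statements hold.
\begin{enumerate}
\item[(i)] For each fixed $a\in\mathbb Z$ and $m=N+a$, we have $\P(\lambda_1>0)\to1$, and the sequence $(1/(N\lambda_j))_j$, padded with zeros, converges in law in $\ell^1$ to $(1/\Lambda_j)_j$.
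\item[(ii)] If $N-m\to\infty$, then $\frac{N-m}{m}\Tr(YY^\top)^{-1}\to1$ in probability.
\end{enumerate}

\section{Smallest Eigenvalues of the Empirical Kernel}
\begin{theorem}\label{thm:sphere}
Fix $C_0>0$. If $d\to\infty$ and $1\le r\le C_0d$, then the features \eqref{eq:features} have a Gaussian hard edge.
\end{theorem}

The proof uses only three properties of the features.

\paragraph{Feature Assumptions.} There are $\varepsilon,\gamma\in(0,1]$ and an even integer $\ell\ge6$, independent of $N$, such that:
\begin{enumerate}
\item[(A1)] \textbf{Normalization.} $\E yy^\top=I$, and $\big||y|^2/N-1\big|\le N^{-\varepsilon}$ almost surely.
\item[(A2)] \textbf{Irreducibility.} $\E(y^\top Ay)^2\le(1-\gamma)N\|A\|_F^2$ for all symmetric $A$ with $\Tr A=0$.
\item[(A3)] \textbf{Incoherence.} $\E(\ip{y,y'}/N)^\ell\le N^{-2-\varepsilon}$.
\end{enumerate}
If $|y|^2=N$, then (A2) holds with $\gamma=0$ by Cauchy--Schwarz. In that case $\ip{y,y'}^2/N$ is a positive semidefinite Markov kernel, and (A2) says that its second eigenvalue is at most $1-\gamma$; see \eqref{eq:D}. This kernel is known in quantization as the Berezin transform \cite{ikps}.

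\begin{theorem}\label{thm:general}
Every $y$ satisfying (A1)--(A3) has a Gaussian hard edge.
\end{theorem}

Neither (A2) nor (A3) can be relaxed to its endpoint. For $\gamma=0$, let $y$ be uniform on the sphere of radius $\sqrt N$ in one of two orthogonal subspaces of dimension $N/2$, chosen by a fair coin. The square matrix is then singular with probability tending to one. For $\varepsilon=0$ in (A3), let $y\in\{\pm1\}^N$ be a uniform word of the dual of the double-error-correcting BCH code. Its coordinates are $4$-wise independent, which gives (A1) and (A2). There are $(N+1)^2$ words, with pairwise inner products $O(\sqrt N)$, so $\E(\ip{y,y'}/N)^8\le N^{-2}$ for large $N$. Two of $N$ rows coincide with probability tending to $1-e^{-1/2}$.

\begin{proof}[Sketch of Proof]
Let $V_s$ be the $s$-dimensional space orthogonal to $N-s$ samples. We follow the traceless part of the moment tensor $\E y^{\otimes k}$ restricted to $V_s$. If $V_s$ satisfies analogues of (A1)--(A3), one more sample multiplies its squared norm by about $1-k/s$ on average. This contraction, with martingale estimates, shows that the smaller spaces satisfy the same conditions. The squared norm starts at $O(N^{k-1})$ and shrinks by the factor $(s/N)^k$, so it is negligible at $s=\log N$. Hence the projection of $y$ onto $V_s$ has Gaussian moments.

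We then use the idea of Tao and Vu \cite{tv} of sampling columns of the inverse, which reduces the hard edge to that of $s$ samples projected onto $V_s$. A first-moment computation gives the uniform integrability that this step needs. See Sections~\ref{sec:flow} and~\ref{sec:edge}.
\end{proof}

\section{Generalization Error at the Peaks}
Let $y=y(x)$ satisfy (A1)--(A3). Consider a kernel $K(x,x')=y(x)^\top\Gamma y(x')$, where $\Gamma\succ0$ and
\begin{equation}\label{eq:Gamma}
N\|\Gamma^{-1}\|_\op=O(\Tr\Gamma^{-1}).
\end{equation}
This covers every dot-product kernel $\sum_{k\in\mathcal K}\sigma_k^2\ip{Y_k(x),Y_k(x')}$ of degree $r\le C_0d$ with $\sigma_k\ge\sigma_r>0$, because $N(d,r)/N\ge(d-1)/(d+r-1)$.

The labels are $f(x_i)+\zeta_i$, where $f$ is deterministic and the $\zeta_i$ are i.i.d., centered and independent of the inputs. Write $f=\ip{\theta_*,y}+f_\perp$ with $\E[f_\perp y]=0$. The \emph{effective noise} is $e=f_\perp(x)+\zeta$, and $\sigma_*^2=\E e^2>0$. We assume
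\begin{equation}\label{eq:labels}
\|f\|_{L^2}+\|e\|_{L^{2+\varepsilon}}=O(\sigma_*).
\end{equation}
Kernel ridge regression returns $\ip{\hat\theta,y(x)}$, where $\hat\theta$ minimizes
\[
\sum_{i\le m}\big(\ip{\theta,y(x_i)}-f(x_i)-\zeta_i\big)^2+\lambda\,\theta^\top\Gamma^{-1}\theta .
\]
The case $\lambda=0$ is the limit $\lambda\downarrow0$. The test error is $\Err=\E_x(\ip{\hat\theta,y(x)}-f(x))^2$. It is not averaged over labels or noise.

\begin{theorem}\label{thm:peak}
Let $m=N+a$ with $a\in\mathbb Z$ fixed, and suppose $\lambda\Tr\Gamma^{-1}\to\rho\in[0,\infty)$. Then
\begin{equation}\label{eq:peak}
\frac{\Err}{N\sigma_*^2}\ \Longrightarrow\ \sum_{j\ge1}\frac{g_j^2\,\Lambda_j}{(\Lambda_j+\rho)^2},
\end{equation}
where the $g_j$ are i.i.d.\ standard normal and independent of $(\Lambda_j)$. For $\rho=0$ the limit has the law of $1/\chi^2_{|a|+1}$.
\end{theorem}

\subsection{Interpretations}
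\paragraph{Location.} The limit is symmetric in $a$, and for $\rho=0$ it is stochastically largest at $a=0$. So the peak is at $m=N$ to within a single sample. This agrees with the finite-size correction observed in \cite{xiao}. When $r\propto d$ and all lower degrees are present, using $N(d,r)$ in place of $N$ would be wrong by a constant factor.

\paragraph{Height.} The peak has order $N$ and does not concentrate. For fixed $r$ and a dominant top-degree term in $\Tr\Gamma^{-1}$, the parameter $\rho$ corresponds to $N^2/\xi$. Thus the growth $\xi^{1/2}$ found in \cite{xiao} cannot continue beyond $\xi\asymp N^2$. After rescaling, the peak at degree $d$ has the same law as the peak at degree one.

\subsection{Proof Sketch}
We append the effective noise to $y$ as one more coordinate. The enlarged vector still satisfies (A1)--(A3). Its space orthogonal to $N-s$ samples consists of $V_s$ and the residual of the minimum-norm fit to those samples. That residual is therefore Gaussian and independent of the features in $V_s$, in the limit. The regression reduces to a Gaussian one in dimension $s$. See Section~\ref{sec:gen}.

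\section{Tensor-Product and Boolean Kernels}
\subsection{Tensor products}
Eigenfunctions of deep convolutional kernels are products of harmonics over patches \cite{xiao}. The simplest such feature is $y=x_1\otimes\dots\otimes x_p$, with independent $x_i\in\R^n$ and $N=n^p$. We allow the patch size $n$ to stay fixed while $p$ grows.

\begin{theorem}\label{thm:tensor}
Let the $x_i$ be uniform on the sphere of radius $\sqrt n$ with $n\ge2$, or uniform on $\{\pm1\}^n$ with $n\ge7$. If $n^p\to\infty$ in any manner, then $y$ satisfies (A1)--(A3) and has a Gaussian hard edge. For sign factors with $2\le n\le6$ and $p\to\infty$, the square matrix is singular with probability tending to one.
\end{theorem}

For fixed $\eta\in(0,1)$ and $m=\lfloor(1-\eta)n^p\rfloor$, statement (ii) gives $\lambda_1\ge1/\Tr(YY^\top)^{-1}\ge\eta$ with probability tending to one. Vershynin proved $\lambda_1\ge\eta/4$ for $p=o(\sqrt{n/\log n})$ and conjectured it for $p=O(n)$. His conjecture is stated for general subgaussian factors, which we do not treat.

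For spherical factors with $n$ fixed, quadratic forms do not concentrate. Indeed, let $A$ project onto the multi-indices with more than $p/n$ entries equal to $1$. By the central limit theorem, $y^\top Ay/N$ has a nondegenerate limit.

\subsection{The Boolean cube}
Let $x$ be uniform on $\{\pm1\}^d$ and let $y(x)=(\prod_{i\in S}x_i)_{|S|\le r}$. Let $\mathsf h$ be the binary entropy, and let $\vartheta_*=0.1100\ldots$ be the root of $\mathsf h(\vartheta)=1/2$ in $(0,1/2)$.

\begin{theorem}\label{thm:cube}
Let $d\to\infty$ and $r\ge1$. If $\limsup r/d<\vartheta_*$, then $y$ satisfies (A1)--(A3) and has a Gaussian hard edge. If $\liminf r/d>\vartheta_*$, the square matrix is singular with probability tending to one.
\end{theorem}

Above $\vartheta_*$ the sample contains a repeated point. So real polynomial interpolation at exactly $N$ random points is uniquely solvable up to the threshold for this obvious obstruction. Theorem~\ref{thm:peak} applies to both families of this section.

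\section{Conclusion}
Two conditions on the kernel determine the smallest singular values of the feature matrix and the law of the test error at the interpolation threshold. They hold for polynomial features with exponentially many coordinates and for tensors of any order. There are two main limitations. First, when $r$ is much larger than $d$, some pairs of points on the sphere have nearly equal features, and (A3) fails. Second, Theorem~\ref{thm:peak} treats kernels of finite rank with an explicit ridge. When $r\propto d$, the next eigenspace has dimension comparable to $N$, so a higher-degree tail of the kernel would need a separate analysis.

\appendix
\section{Appendix Guidelines}
Section~\ref{sec:flow} studies the subspace orthogonal to the data. Section~\ref{sec:edge} proves Theorem~\ref{thm:general}, and Section~\ref{sec:gen} proves Theorem~\ref{thm:peak}. Section~\ref{sec:verify} checks the assumptions in the three models, which proves Theorems~\ref{thm:sphere}, \ref{thm:tensor} and~\ref{thm:cube}. The positive constants $c,C$ depend only on the constants in the assumptions and may change from line to line.

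We use two martingale inequalities. Here $M_n=\sum_{j\le n}d_j$ is a martingale and $\E_{j-1}$ is expectation given the past.
\begin{itemize}
\item \textbf{Burkholder--Rosenthal} \cite{burk}. For real $d_j$ and $q\ge2$,
\[
\E\max_n|M_n|^q\le C_q\Big(\E\big(\textstyle\sum_j\E_{j-1}d_j^2\big)^{q/2}+\sum_j\E|d_j|^q\Big).
\]
\item \textbf{Matrix Freedman} \cite{tropp}. If the $d_j$ are symmetric $D\times D$ matrices with $\|d_j\|_\op\le R$ and $\|\sum_j\E_{j-1}d_j^2\|_\op\le v$ almost surely, then
\[
\P\big(\max_n\|M_n\|_\op\ge x\big)\le2D\exp\big(-x^2/(2v+2Rx/3)\big).
\]
\end{itemize}

\section{The Subspace Orthogonal to the Data}\label{sec:flow}
\subsection{Setup}
Let $\mu$ be the law of $y$, and let $\|\cdot\|_q$ be the norm of $L^q(\mu)$. All integrals are against $\mu$. We view $v\in\R^N$ also as the function $v(y)=\ip{v,y}$, so that $\|v\|_2=|v|$.

We reveal the samples $y_N,y_{N-1},\dots,y_1$ one at a time, as in Girko's method of perpendiculars. Put $\cF_s=\sigma(y_{s+1},\dots,y_N)$ and $V_N=\R^N$. Given $V_s$, with orthogonal projection $P_s$, set
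\[
u_s=P_sy_s/|P_sy_s|,\qquad V_{s-1}=V_s\cap u_s^\perp .
\]
If $P_sy_s=0$, let $u_s$ be any $\cF_s$-measurable unit vector in $V_s$. Thus $V_s$ is $\cF_s$-measurable and has dimension $s$. Put $w_s(y)=|P_sy|^2/s$, so that $\int w_s=1$. Fix
\[
\kappa=\frac{\varepsilon}{2(\ell-2)}\le\frac\varepsilon8,\qquad q=\lceil4/\kappa\rceil,
\]
and define
\[
\alpha_s=\|w_s-1\|_q,\qquad\pi_s=\mu(w_s<\tfrac12),\qquad\omega_s=\sup_{v\in V_s,\,|v|=1}\int|w_s-1|\,v^2 .
\]

Tensors carry the Euclidean norm $\|\cdot\|$. With $\Theta_k=\E y^{\otimes k}$, let
\[
\beta_{s,k}=\iint\ip{P_sy,P_sy'}^k=\|P_s^{\otimes k}\Theta_k\|^2 .
\]
This is nondecreasing in $s$. For every unit $v\in V_s$,
\begin{equation}\label{eq:CS}
\int v^k=\ip{v^{\otimes k},P_s^{\otimes k}\Theta_k}\le\beta_{s,k}^{1/2}.
\end{equation}

Let $H_s$ be the orthogonal projection of $(\R^N)^{\otimes k}$ onto the symmetric traceless tensors on $V_s$. The classical formula for zonal harmonics reads
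\begin{equation}\label{eq:zonal}
\ip{H_sx^{\otimes k},x'^{\otimes k}}=\sum_{0\le i\le k/2}(-1)^ic_{k,i}(s)\,\ip{P_sx,P_sx'}^{k-2i}\Big(\frac{|P_sx|^2|P_sx'|^2}{s}\Big)^i,
\end{equation}
where
\[
c_{k,i}(s)=\frac{k!}{i!\,(k-2i)!\,2^i}\prod_{l=1}^i\frac{s}{s+2k-2-2l}.
\]
As $s\to\infty$, the numbers $(-1)^ic_{k,i}(s)$ tend to the coefficients of the Hermite polynomial $\mathrm{He}_k$. For even $k$, Young's inequality applied to the terms with $i\ge1$ gives
\begin{equation}\label{eq:young}
\ip{P_sx,P_sx'}^k\le2\ip{H_sx^{\otimes k},x'^{\otimes k}}+C_k\big(|P_sx|^2|P_sx'|^2/s\big)^{k/2}.
\end{equation}

For $g\in L^2(\mu)$ put $M_g=\int g(y)\,yy^\top$. Define a positive semidefinite operator $D_s$ on $L^2(\mu)$ by $\ip{g,D_sg}=\|H_sM_g\|^2/s$. Explicitly,
\begin{equation}\label{eq:D}
(D_sg)(y)=\frac1s\,y^\top(H_sM_g)y=\frac1s\,y^\top P_sM_gP_sy-w_s(y)\int w_sg .
\end{equation}
Let $\delta_s=\|D_s\|_\op$. The adjoint of $g\mapsto H_sM_g$ is $A\mapsto y^\top Ay$. So $\delta_s$ is the best constant in
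\[
\int(y^\top Ay)^2\le\delta_s\,s\,\|A\|_F^2\qquad\text{for $A$ symmetric and traceless on }V_s .
\]
Assumption (A2) says $\delta_N\le1-\gamma$.

\subsection{One sample contracts traceless tensors}
\begin{lemma}\label{lem:contract}
For $s\ge2$ and every deterministic $k$-tensor $\Theta$,
\[
\E\big[\|H_{s-1}\Theta\|^2\,\big|\,\cF_s\big]\le\Big(1-\frac{k(1-\omega_s)-\binom k2\delta_s}{s}\Big)\|H_s\Theta\|^2 .
\]
\end{lemma}
\begin{proof}
Put $T=H_s\Theta$, $z=y_s$, $u=u_s$ and $w=w_s(z)$. A traceless tensor on $V_{s-1}$ is traceless on $V_s$, so $H_{s-1}\Theta=H_{s-1}(I-uu^\top)^{\otimes k}T$. Hence
\[
\|T\|^2-\|H_{s-1}\Theta\|^2\ge\Delta:=\|T\|^2-\|(I-uu^\top)^{\otimes k}T\|^2\ge0 .
\]
The projections $uu^\top$ acting on different slots commute. Bonferroni's inequality therefore gives $\Delta\ge k\|T(u)\|^2-\binom k2\|T(u,u)\|^2$, where $T(u)$ and $T(u,u)$ are contractions in one and two slots. Since $\Delta\ge\min(w,1)^2\Delta$ and $\min(w,1/w)\ge1-|w-1|$,
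\[
\Delta\ge\frac ks\,(1-|w-1|)\,\|T(z)\|^2-\binom k2\frac{\|T(z,z)\|^2}{s^2}.
\]
This also holds when $w=0$. The entries of $T(z)$ are linear forms on $V_s$, so the first term has conditional mean at least $k(1-\omega_s)\|T\|^2/s$. The entries of $T(z,z)$ are traceless quadratic forms on $V_s$, so $\|T(z,z)\|^2$ has conditional mean at most $\delta_ss\|T\|^2$.
\end{proof}

\subsection{Regular subspaces}
Call $V_s$ \emph{regular} if
\begin{equation}\label{eq:regular}
\beta_{s,\ell}\le s^{\ell-2-\varepsilon/2},\qquad
\delta_s\le(1-\gamma)(s/N)^{\gamma/2}+s^{-\kappa/4},\qquad
\alpha_s^q\le s^{-1-\varepsilon/4}.
\end{equation}
By (A1)--(A3), $V_N$ is regular. Let $\cE_s\in\cF_s$ be the event that $V_j$ is regular for all $s\le j\le N$. The event $\cE_{N+1}$ is certain. Put $\Sigma_s=\E[u_su_s^\top\mid\cF_s]$.

\begin{lemma}\label{lem:regular}
Suppose $V_s$ is regular. Let $v\in V_s$ be an $\cF_s$-measurable unit vector.
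\begin{enumerate}
\item[(a)] $\int v^4\le s^{1-\kappa}$, and $\|P_sM_gP_s\|_\op\le s^{1/q}\|g\|_q$ for all $g$. Also $\omega_s\le s^{1/q}\alpha_s\le s^{-c}$ and $\pi_s\le(2\alpha_s)^q\le Cs^{-1-\varepsilon/4}$.
\item[(b)] With $g_s=(1/w_s-1)\one\{w_s\ge\frac12\}$, we have $\Sigma_s-P_s/s=P_sM_{g_s}P_s/s+B_s$, where $0\preceq B_s\preceq\pi_sP_s$. Hence $\|s\Sigma_s-P_s\|_\op\le Cs^{-c}$.
\item[(c)] $\E[\ip{u_s,v}^4\mid\cF_s]\le Cs^{-1-\kappa}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By H\"older's inequality and \eqref{eq:CS}, $\int v^4\le(\int v^\ell)^{2/(\ell-2)}\le s^{1-\kappa}$. Next,
\[
\int|g|v^2\le\|g\|_q\|v^2\|_{q/(q-1)}\le\|g\|_q\Big(\int v^4\Big)^{1/q}.
\]
The bound on $\pi_s$ is Markov's inequality.

(b) Isotropy gives $\E[w_s(y_s)u_su_s^\top\mid\cF_s]=P_s/s$. Thus $\Sigma_s-P_s/s=\E[(1-w_s(y_s))u_su_s^\top\mid\cF_s]$. Split this according to whether $w_s(y_s)\ge\frac12$. The norm bound follows from (a) and $|g_s|\le2|w_s-1|$.

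(c) The same split gives the bound $4s^{-2}\int v^4+\pi_s$.
\end{proof}

\begin{lemma}\label{lem:moments}
For each $k$ there are constants $C_k,s_k$ such that, for $s_k\le s\le N$, every deterministic $k$-tensor $\Theta$ and every deterministic vector $v$,
\begin{gather}
\E\big[\one_{\cE_{s+1}}\|H_s\Theta\|^2\big]\le C_k(s/N)^k\|\Theta\|^2,\label{eq:m1}\\
\E\big[\one_{\cE_{s+1}}|P_sv|^{2k}\big]\le C_k(s/N)^k|v|^{2k},\qquad\E\Big[\one_{\cE_{s+1}}\int w_s^k\Big]\le C_k,\label{eq:m2}\\
\E\big[\one_{\cE_{s+1}}\beta_{s,k}\big]\le C_ks^{k-2-\varepsilon}\qquad\text{if $k\ge\ell$ is even}.\label{eq:m3}
\end{gather}
\end{lemma}
\begin{proof}
On $\cE_j$ we have $\omega_j+\delta_j\le(j/N)^{\gamma/2}+2j^{-c}$. The sum over $j\le N$ of this bound divided by $j$ is at most $C$. Iterating Lemma~\ref{lem:contract} for $j=N,\dots,s+1$, with $1-x\le e^{-x}$, gives \eqref{eq:m1}.

By \eqref{eq:zonal}, $\|H_sv^{\otimes k}\|^2=(1+O_k(1/s))|P_sv|^{2k}$. This gives the first bound in \eqref{eq:m2}. Integrating over $v\sim\mu$, with $|v|^2\le2N$, gives the second.

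Integrating \eqref{eq:young} yields $\beta_{s,k}\le2\|H_s\Theta_k\|^2+C_ks^{k/2}\int w_s^k$. By (A1) and (A3), $\|\Theta_k\|^2\le C_kN^{k-2-\varepsilon}$. Since $k/2\le k-2-\varepsilon$, \eqref{eq:m3} follows.
\end{proof}

\begin{proposition}\label{prop:flow}
For $1\le t\le N$, $\P(\cE_t)\ge1-Ct^{-c}$.
\end{proposition}
\begin{proof}
We may assume that $t$ exceeds a large constant. Define martingale differences, in decreasing order of $j$, by
\[
\Xi_j=\one_{\cE_j}\big(D_{j-1}-\E[D_{j-1}\mid\cF_j]\big),\qquad
\xi_j=\one_{\cE_j}\big(w_{j-1}-\E[w_{j-1}\mid\cF_j]\big).
\]
For $n\in\{t,2t,4t,\dots\}$ with $n\le N$, put $n'=\min(2n,N)$. We claim that each of the following holds with probability at least $1-Cn^{-c}$:
\begin{gather}
\one_{\cE_{n'+1}}\beta_{n',\ell}\le n^{\ell-2-\varepsilon/2},\label{eq:e1}\\
\max_{n\le s\le n'}\Big\|\sum_{s<j\le n'}\Xi_j\Big\|_\op\le n^{-\kappa/3},\label{eq:e2}\\
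\max_{s\ge n}\Big\|\sum_{j>s}\xi_j\Big\|_q^q\le n^{-1-\varepsilon/2}.\label{eq:e3}
\end{gather}
For \eqref{eq:e1} this is \eqref{eq:m3} and Markov's inequality.

\paragraph{Proof of \eqref{eq:e2}.} Work on $\cE_j$. Put $X=jD_j-(j-1)D_{j-1}$, $u=u_j$ and $A=H_jM_g$. The matrix $P_{j-1}AP_{j-1}$ has trace $-u^\top Au$, so
\[
0\le\ip{g,Xg}=2|Au|^2-(u^\top Au)^2+\frac{(u^\top Au)^2}{j-1}\le2|Au|^2 .
\]
For unit $v\in V_j$ we have $v^\top Au=\int g\,(uv-\ip{u,v}w_j)$. Here $\|uv\|_2^2\le j^{1-\kappa}$ by Lemma~\ref{lem:regular}(a), and $\|w_j\|_2\le2$. Hence $\|X\|_\op\le Cj^{1-\kappa}$. Also $\E[X\mid\cF_j]\preceq2j\|\Sigma_j\|_\op D_j\preceq CI$, so $\E[X^2\mid\cF_j]\preceq Cj^{1-\kappa}I$. It follows that
\[
\|\Xi_j\|_\op\le Cj^{-\kappa},\qquad\|\E[\Xi_j^2\mid\cF_j]\|_\op\le Cj^{-1-\kappa}.
\]
By \eqref{eq:D}, every $\Xi_j$ with $j\le n'$ has its range in the quadratic forms on $V_{n'}$, a space of dimension at most $4n^2$. The matrix Freedman inequality, applied conditionally on $\cF_{n'}$, bounds the failure probability by $8n^2\exp(-cn^{\kappa/3})$.

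\paragraph{Proof of \eqref{eq:e3}.} We have
\begin{equation}\label{eq:wstep}
w_{j-1}(y)=\frac{jw_j(y)-u_j(y)^2}{j-1}.
\end{equation}
Lemma~\ref{lem:regular}(c), with $v$ the direction of $P_jy$, gives $\E[\xi_j(y)^2\mid\cF_j]\le C\one_{\cE_j}w_j(y)^2j^{-1-\kappa}$. If $w_j(y_j)\ge\frac12$, then $u_j(y)^2\le2\ip{P_jy,P_jy_j}^2/j$. Otherwise we use \eqref{eq:CS}. Together with \eqref{eq:m3} and Jensen's inequality, this gives
\[
\E\int|\xi_j|^q\le C\,\E\Big[\one_{\cE_j}\big(j^{-2q}\beta_{j,2q}+\pi_j\,j^{-q}\beta_{j,2q}^{1/2}\big)\Big]\le Cj^{-2-3\varepsilon/4}.
\]
Apply the Burkholder--Rosenthal inequality for each $y$ and integrate. Since $\|w_j\|_q\le2$ on $\cE_j$, Minkowski's inequality yields
\[
\E\int\max_{s\ge n}\Big|\sum_{j>s}\xi_j\Big|^q\le Cn^{-\kappa q/2}+Cn^{-1-3\varepsilon/4}\le Cn^{-1-3\varepsilon/4}.
\]
Markov's inequality completes the proof of the claim.

\paragraph{No first failure.} With probability at least $1-Ct^{-c}$, the bounds \eqref{eq:e1}--\eqref{eq:e3} hold for all the values of $n$. Suppose they do and that $\cE_t$ fails. Let $\tau\in[t,N)$ be the largest index at which $V_\tau$ is not regular, and choose $n$ with $n\le\tau<n'$. Then $\cE_j$ holds for all $j>\tau$. We check the three conditions \eqref{eq:regular} at $\tau$, which gives a contradiction.

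The first follows from $\beta_{\tau,\ell}\le\beta_{n',\ell}$ and \eqref{eq:e1}.

For the second, note that $\delta_j+2\omega_j\le1-\gamma/2$ for $j>\tau$, because $t$ is large. Lemma~\ref{lem:contract} with $k=2$ and $\Theta=M_g$ gives
\[
D_{j-1}\preceq\Big(1-\frac{1-\delta_j-2\omega_j}{j-1}\Big)D_j+\Xi_j\preceq\Big(1-\frac{\gamma}{2(j-1)}\Big)D_j+\Xi_j .
\]
Iterating, $D_\tau\preceq(\tau/N)^{\gamma/2}D_N+\sum_{j>\tau}c_j\Xi_j$, with weights $c_j\in[0,1]$ that decrease in $j$. By summation by parts and \eqref{eq:e2}, the last sum has norm at most
\[
2\max_{s\ge\tau}\Big\|\sum_{j>s}\Xi_j\Big\|_\op\le Cn^{-\kappa/3}\le\tau^{-\kappa/4}.
\]

For the third, let $j>\tau$. By \eqref{eq:wstep}, Lemma~\ref{lem:regular}(b) and \eqref{eq:D},
\[
(j-1)\big(w_j-\E[w_{j-1}\mid\cF_j]\big)=y^\top(\Sigma_j-P_j/j)y=D_jg_j+w_j\int w_jg_j+y^\top B_jy .
\]
Since $\int w_j=1$, we have $|\int w_jg_j|\le\pi_j$. So the last two terms have $L^q$ norm at most $Cj\pi_j\le Cj\alpha_j^q\le Cj^{-\varepsilon/8}\alpha_j$, where we used $q\ge32/\varepsilon$.

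For any $g$, \eqref{eq:D} gives $|D_jg|\le2w_j\|P_jM_gP_j\|_\op\le2w_j\|g\|_\infty$. Thus $\one\{w_j\le2\}D_j$ has norm at most $4$ on $L^\infty$ and at most $\delta_j$ on $L^2$. By Riesz--Thorin its norm on $L^q$ is at most $C\delta_j^{2/q}$. On $\{w_j>2\}$ we have $w_j\le2|w_j-1|$, so there $|D_jg_j|\le8j^{1/q}\alpha_j|w_j-1|$ by Lemma~\ref{lem:regular}(a). Altogether, for $s\ge\tau$,
\[
\alpha_s\le\alpha_N+\Big\|\sum_{j>s}\xi_j\Big\|_q+C\sum_{j>s}\frac{\delta_j^{2/q}+j^{-c}}{j}\,\alpha_j .
\]
The coefficients of $\alpha_j$ have a bounded sum by \eqref{eq:regular}, and $\alpha_N^q\le N^{-2}$ by (A1). The discrete Gr\"onwall inequality and \eqref{eq:e3} give $\alpha_\tau^q\le Cn^{-1-\varepsilon/2}\le\tau^{-1-\varepsilon/4}$.
\end{proof}

\subsection{Gaussian limits}
\begin{proposition}\label{prop:gauss}
\begin{enumerate}
\item[(a)] Fix $s$, and let $O\in\R^{N\times s}$ be an $\cF_s$-measurable orthonormal basis of $V_s$. For a fixed number of independent samples $z_i\sim\mu$, independent of $\cF_s$, the vectors $O^\top z_i$ converge in law to independent standard Gaussian vectors.
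\item[(b)] For every deterministic unit vector $v$ and $1\le s\le N$, we have $\big|\frac Ns|P_sv|^2-1\big|\le Cs^{-c}$ with probability at least $1-Cs^{-c}$.
\item[(c)] If $W$ is deterministic, $0\preceq W\preceq CI$ and $\Tr W=N$, then $\|P_sWP_s-P_s\|_\op\to0$ in probability for fixed $s$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $t=\lfloor\log N\rfloor$. Then $\P(\cE_t)\to1$, and $V_s\subseteq V_t$ for fixed $s$ and large $N$.

(a) By (A1), $\|\Theta_1\|\le1$ and $\|\Theta_k\|^2\le(2N)^{k-2}\E\ip{y,y'}^2\le(2N)^{k-1}$ for $k\ge2$. So \eqref{eq:m1} gives $\|H_t\Theta_k\|\to0$ in probability for every $k\ge1$. By \eqref{eq:zonal}, for every unit $v\in V_t$,
\[
\Big|\sum_i(-1)^ic_{k,i}(t)\int v^{k-2i}w_t^i\Big|\le\|H_t\Theta_k\| .
\]
The moments $\int w_t^k$ are tight by \eqref{eq:m2}. By \eqref{eq:young}, so is $\sup_v\int v^k$ for even $k$. Since $\alpha_t\to0$ in probability, Cauchy--Schwarz lets us replace $w_t^i$ by $1$ above. Hence $\sup_v|\int\mathrm{He}_k(v)|\to0$ in probability for all $k\ge1$. Along any subsequence on which these limits hold almost surely, the method of moments and the Cram\'er--Wold theorem show that the conditional law of $O^\top z_1$ given $\cF_s$ tends to $\mathcal N(0,I_s)$. The vectors $O^\top z_i$ are conditionally independent, so (a) follows.

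(b) Let $v_j$ be the direction of $P_jv$, or any unit vector of $V_j$ if $P_jv=0$. Put $r_j=\ip{u_j,v_j}^2$. Then $|P_sv|^2=\prod_{j>s}(1-r_j)$. On $\cE_j$, Lemma~\ref{lem:regular} gives $\E[r_j\mid\cF_j]=1/j+O(j^{-1-c})$ and $\E[r_j^2\mid\cF_j]\le Cj^{-1-\kappa}$. So both $\sum_{j>s}\one_{\cE_j}(r_j-1/j)$ and $\sum_{j>s}\one_{\cE_j}r_j^2$ have first absolute moment at most $Cs^{-c}$. Now take logarithms, and use Markov's inequality and Proposition~\ref{prop:flow}.

(c) By \eqref{eq:m1}, $\|H_tW\|\to0$ in probability. It remains to show $\Tr(P_tW)/t\to1$. This is a convex combination of the numbers $N|P_tv|^2/t$, over an eigenbasis of $W$. Multiplied by $\one_{\cE_{t+1}}$, these tend to $1$ in $L^1$, uniformly in $v$, by (b) and \eqref{eq:m2}.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{sec:edge}
\subsection{Invertibility and the trace}
Let $c_1=\varepsilon/(8q)$. For $s\ge1$, let $\cG_s\in\cF_s$ be the event that $|w_j(y_j)-1|\le j^{-c_1}$ for all $s<j\le N$. By \eqref{eq:regular}, the probability that $\cE_j$ holds and the $j$th condition fails is at most $j^{-1-\varepsilon/8}$. Hence
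\begin{equation}\label{eq:G}
\P(\cG_s)\ge1-Cs^{-c}.
\end{equation}
For fixed $j$, $|P_jy_j|^2\Rightarrow\chi^2_j$ by Proposition~\ref{prop:gauss}(a). Therefore $y_1,\dots,y_N$ are linearly independent with probability tending to one.

Let $(b_i^{(s)})_{i>s}$ be the dual basis of $(y_i)_{s<i\le N}$ within their span. Set all these vectors to zero if the $y_i$ are dependent. Write $b_i=b_i^{(0)}$. When $y_s,\dots,y_N$ are independent,
\[
b_s^{(s-1)}=\frac{P_sy_s}{|P_sy_s|^2},\qquad b_i^{(s-1)}=b_i^{(s)}-\ip{b_i^{(s)},y_s}\,b_s^{(s-1)}\quad(i>s),
\]
and the last two terms are orthogonal. So on the event that $(y_i)_{i>s}$ are independent, isotropy gives, for every $h>0$,
\begin{equation}\label{eq:super}
\E\big[\one\{|P_sy_s|^2\ge h\}\,|b_i^{(s-1)}|^2\,\big|\,\cF_s\big]\le(1+1/h)\,|b_i^{(s)}|^2 .
\end{equation}

\begin{lemma}\label{lem:R}
For $1\le s<i\le N$, the variable $R_{s,i}=\one_{\cG_s}(s+1)|b_i^{(s)}|^2$ satisfies $\E|R_{s,i}-1|\le Cs^{-c}$.
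\end{lemma}
\begin{proof}
Apply \eqref{eq:super} with $h_j=j(1-j^{-c_1})$. Since $\prod_{s<j<i}(1+1/j)=i/(s+1)$,
\[
\E R_{s,i}\le\frac{s+1}{h_i}\prod_{s<j<i}\Big(1+\frac1{h_j}\Big)\le1+Cs^{-c}.
\]
On the other hand, $1/|b_i^{(s)}|$ is the distance from $y_i$ to the span of the other $y_j$ with $j>s$. Suppose $\cG_s$ holds both for the sample and for the sample with $y_i$ and $y_{s+1}$ exchanged. Then $R_{s,i}\ge1-s^{-c_1}$. By \eqref{eq:G}, $\E(1-R_{s,i})_+\le Cs^{-c}$. Finally, $|R-1|=R-1+2(1-R)_+$.
\end{proof}

If $Y$ has rows $y_{s+1},\dots,y_N$ with $s=N-m$, then $\Tr(YY^\top)^{-1}=\sum_{i>s}|b_i^{(s)}|^2$ on $\cG_s$. So Lemma~\ref{lem:R} proves statement (ii).

\subsection{Uniform integrability}
Let $O$ be an $\cF_s$-measurable orthonormal basis of $V_s$. The vectors $b_1,\dots,b_s$ lie in $V_s$ and are dual to $P_sy_1,\dots,P_sy_s$. In the basis $O$ they are the columns of the inverse of the matrix with rows $O^\top y_1,\dots,O^\top y_s$. For fixed $s$ that matrix converges in law to a Gaussian one. In particular $\sum_{j\le s}|b_j|^2$ is tight.

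\begin{lemma}\label{lem:UI}
For every $\eta>0$ there is $L$ such that
\[
\limsup_{N\to\infty}\P\Big(\frac1N\sum_{i\le N}|b_i|^2\one\{|b_i|>L\}>\eta\Big)\le\eta .
\]
\end{lemma}
\begin{proof}
Choose $s_0$ and $h>0$ so that $\cG=\cG_{s_0}\cap\{|P_jy_j|^2\ge h\text{ for all }j\le s_0\}$ has probability at least $1-\eta/4$ for large $N$. For $i>s>s_0$, iterating \eqref{eq:super} gives $\E[\one_\cG|b_i|^2\mid\cF_s]\le C_\eta R_{s,i}$, with $C_\eta$ independent of $s$. By Lemma~\ref{lem:R},
\[
\E\Big[\one_\cG\,\frac1N\sum_{i>s}|b_i|^2\one\{R_{s,i}>2\}\Big]\le C\,C_\eta s^{-c}.
\]
Fix $s$ so that this is at most $\eta^2/8$. Outside an event of probability $\eta/2$, the event $\cG$ holds and the indices with $R_{s,i}>2$ contribute at most $\eta/2$.

For the other $i>s$, use $b_i=b_i^{(s)}-\sum_{j\le s}\ip{b_i^{(s)},y_j}b_j$. Let $\hat b_i$ be the direction of $b_i^{(s)}$, or a fixed unit vector if $b_i^{(s)}=0$. On $\cG$,
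\[
|b_i|^2\le1+\Big(\sum_{j\le s}|b_j|^2\Big)S_i,\qquad S_i=\sum_{j\le s}\ip{\hat b_i,y_j}^2 .
\]
The law of $S_i$ does not depend on $i$, and $\E S_i=s$ by isotropy. With probability tending to one, $\hat b_{s+1}=u_{s+1}$. So $S_{s+1}\Rightarrow\chi^2_s$ by Proposition~\ref{prop:gauss}(a) at level $s+1$. Nonnegative variables that converge in law, with means converging to the mean of the limit, are uniformly integrable. Since $\sum_{j\le s}|b_j|^2$ is tight, for large $L$ these indices contribute at most $\eta/4$ outside an event of probability $\eta/4$. The contribution of the indices $i\le s$ tends to zero in probability.
\end{proof}

\subsection{Reduction to a small matrix}
For quantities depending on $s$ and $N$, write $X\approx X'$ if
\[
\lim_{s\to\infty}\limsup_{N\to\infty}\P(\|X-X'\|>\eta)=0\qquad\text{for all }\eta>0 .
\]
Call $X$ \emph{bounded} if $\limsup_s\limsup_N\P(\|X\|>L)\to0$ as $L\to\infty$. In these two definitions, matrices carry the trace norm $\|\cdot\|_{\rm tr}$.

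We first record a fact about an $(s+a)\times s$ Gaussian matrix $G$, with squared singular values $\lambda_j(G)$. Delete $J\ge2$ rows and columns of the smaller Gram matrix. Cauchy interlacing and the mean of the inverse Wishart law give
\begin{equation}\label{eq:tail}
\E\sum_{j>J}\frac1{s\lambda_j(G)}\le\frac1{J-1}.
\end{equation}
With \cite[Theorem 1]{rr}, this shows that $(1/(s\lambda_j(G)))_j\Rightarrow(1/\Lambda_j)_j$ in $\ell^1$ as $s\to\infty$.

Following \cite{tv}, we compare
\[
Z=\frac1N\sum_{i\le N}b_ib_i^\top\qquad\text{and}\qquad Z_s=\frac1s\sum_{i\le s}b_ib_i^\top .
\]
By the preceding fact and Proposition~\ref{prop:gauss}(a), $Z_s$ is bounded.

\begin{lemma}\label{lem:sample}
$Z\approx Z_s$.
\end{lemma}
\begin{proof}
The $b_i$ are exchangeable. Given their unordered collection, $b_1,\dots,b_s$ is a sample without replacement. Consider first the terms with $|b_i|\le L$. For these, the difference of the two averages has conditional mean square at most $L^4/s$, both in Frobenius norm and in trace. Choose $L$ by Lemma~\ref{lem:UI}. With probability at least $1-\eta-o(1)$, the remaining part of $Z$ has trace at most $\eta$. In that case the remaining part of $Z_s$ has trace at most $\sqrt\eta$ with conditional probability at least $1-\sqrt\eta$. Thus $E=Z-Z_s$ satisfies $\|E\|_F\approx0$ and $\Tr E\approx0$.

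Let $\Pi$ project onto the orthogonal complement of the top $J$ eigenvectors of $Z_s$. The matrix $E-\Pi E\Pi$ has rank at most $2J$, so
\[
\|E\|_{\rm tr}\le\sqrt{2J}\,\|E\|_F+\Tr\Pi Z+\Tr\Pi Z_s\le3\sqrt J\,\|E\|_F+|\Tr E|+2\Tr\Pi Z_s .
\]
As $N\to\infty$, $\Tr\Pi Z_s$ converges in law to the sum in \eqref{eq:tail}. Since $J$ is arbitrary, the lemma follows.
\end{proof}

Now fix $a$ and take $s>|a|$. For $a\le0$, let $Y$ have rows $y_{|a|+1},\dots,y_N$. For $a>0$, let it have rows $y_1,\dots,y_{N+a}$, and put $U=[y_{N+1},\dots,y_{N+a}]$. Let $Y_s$ be the $(s+a)\times s$ matrix obtained from $YO$ by deleting the rows with $s<i\le N$. Put
\[
Z^a=\frac1N(Y^\top Y)^+,\qquad Z_s^a=\frac1s\,O(Y_s^\top Y_s)^+O^\top,
\]
where $+$ denotes the pseudoinverse. We claim that
\begin{equation}\label{eq:Za}
Z^a\approx Z_s^a .
\end{equation}

For $a\le0$ we have $Z^a=(I-P_{|a|})Z(I-P_{|a|})$, and the same formula links $Z_s^a$ to $Z_s$. So \eqref{eq:Za} follows from Lemma~\ref{lem:sample}.

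For $a>0$, the Woodbury formula gives
\[
Z^a=Z-ZU(N^{-1}I+U^\top ZU)^{-1}U^\top Z,
\]
and the same formula holds with $Z_s^a,Z_s,s$ in place of $Z^a,Z,N$. The columns of $U$ are isotropic and independent of $(Z,Z_s)$. By the conditional Markov inequality, $Z_sU$ is bounded, $ZU\approx Z_sU$ and $U^\top ZU\approx U^\top Z_sU$. Moreover $(U^\top Z_sU)^{-1}$ is bounded. To see this, keep only the top $a$ eigenvectors of $Z_s$. The reciprocals of their eigenvalues are bounded, and in the Gaussian limit the coordinates of $U$ along them form an $a\times a$ Gaussian matrix. This proves \eqref{eq:Za}.

For fixed $s$, $Y_s\Rightarrow G$ by Proposition~\ref{prop:gauss}(a). By Lidskii's inequality, the $\ell^1$ distance between two ordered spectra is at most the trace-norm distance between the matrices. Letting $N\to\infty$ and then $s\to\infty$ in \eqref{eq:Za} proves statement (i).\qed

\section{Generalization: Proof of Theorem \ref{thm:peak}}\label{sec:gen}
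\subsection{The label as a feature}
Normalize $\sigma_*=1$. Then $\Err=|\hat\theta-\theta_*|^2+O(1)$, so it suffices to find the limit law of $|\varphi|^2$, where $\varphi=(\hat\theta-\theta_*)/\sqrt N$.

We may assume $|e|\le N^{1/2-c}$. Indeed, let $\bar e=e\one\{|e|\le N^{1/(2+\varepsilon/2)}\}$. By \eqref{eq:labels}, $\bar e=e$ on all samples with probability tending to one, and $\theta_0=\E[\bar ey]$ satisfies $|\theta_0|\le\|e-\bar e\|_{L^2}\le N^{-c}$. Replace $e$ by $\bar e-\ip{\theta_0,y}$ and $\theta_*$ by $\theta_*+\theta_0$, and rescale by $1+o(1)$.

The vector $\tilde y=(y,e)\in\R^{N+1}$ then satisfies (A1)--(A3), with new constants. Condition (A1) is immediate. Condition (A3) holds for a larger $\ell$, because $|ee'|\le N^{1-2c}$. For (A2), write a symmetric traceless matrix with $\|A\|_F=1$ in blocks $A_0\in\R^{N\times N}$, $v\in\R^N$ and $t\in\R$. Then $\Tr A_0=-t$, and
\[
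\|\tilde y^\top A\tilde y\|_{L^2}\le\|y^\top A_0y\|_{L^2}+2\|e\ip{v,y}\|_{L^2}+\|te^2\|_{L^2}\le\sqrt{(1-\gamma)N}+2+3N^{1/2-c}.
\]

\subsection{Reduction I: unweighted least squares}
We keep the notation of Section~\ref{sec:edge}, attach an effective noise $e_i$ to every $y_i$, and work on the event that $y_1,\dots,y_N$ are independent. Let $\theta^{(s)}=\sum_{s<i\le N}e_ib_i^{(s)}$, which is orthogonal to $V_s$. The space orthogonal to $\tilde y_{s+1},\dots,\tilde y_N$ is the orthogonal sum of $V_s$ and the line through $(-\theta^{(s)},1)$. The last coordinate vector has squared projection $1/(1+|\theta^{(s)}|^2)$ onto it. Proposition~\ref{prop:gauss}(b) for $\tilde y$ gives
\begin{equation}\label{eq:theta}
\frac sN\big(1+|\theta^{(s)}|^2\big)\approx1 .
\end{equation}
For $j\le s$ or $j>N$, put
\[
\tilde e_j=\frac{e_j-\ip{\theta^{(s)},y_j}}{(1+|\theta^{(s)}|^2)^{1/2}} .
\]
By Proposition~\ref{prop:gauss}(a) for $\tilde y$, the vectors $(O^\top y_j,\tilde e_j)$ converge in law to independent standard Gaussian vectors in $\R^{s+1}$.

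Let $\psi=N^{-1/2}\sum_{i\le N}e_ib_i$ and $\psi_s=s^{-1/2}\sum_{j\le s}\tilde e_jb_j$. The Gaussian limit shows that $\psi_s$ is bounded. We have
\[
\sqrt N\psi=\theta^{(s)}+\sum_{j\le s}\big(e_j-\ip{\theta^{(s)},y_j}\big)b_j ,
\]
since both sides have inner product $e_i$ with each $y_i$, $i\le N$. So \eqref{eq:theta} gives $\psi\approx\psi_s$.

Let $\mathbf e$ and $\tilde{\mathbf e}$ list the $e_i$ and the $\tilde e_j$ along the rows of $Y$ and $Y_s$. Put $\psi^a=Y^+\mathbf e/\sqrt N$ and $\psi_s^a=OY_s^+\tilde{\mathbf e}/\sqrt s$. For $a\le0$, these equal $(I-P_{|a|})\psi$ and $(I-P_{|a|})\psi_s$. For $a>0$,
\[
\psi^a=\psi-ZU(N^{-1}I+U^\top ZU)^{-1}\big(U^\top\psi-N^{-1/2}(e_j)_{j>N}\big),
\]
and the same formula holds with $\psi_s^a,\psi_s,Z_s,s,\tilde e_j$. The matrix $U$ is independent of $(\psi,\psi_s)$, so $U^\top\psi\approx U^\top\psi_s$, and the latter is bounded. With the estimates used for \eqref{eq:Za}, in all cases
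\begin{equation}\label{eq:psi}
\psi^a\approx\psi_s^a,\qquad\text{and $\psi_s^a$ is bounded.}
\end{equation}

\subsection{Reduction II: kernel weights and ridge}
Let $W=N\Gamma^{-1}/\Tr\Gamma^{-1}$, so that $\|W\|_\op\le C$ by \eqref{eq:Gamma}. Put $\rho_N=\lambda\Tr\Gamma^{-1}$ and $\varphi_*=\theta_*/\sqrt N$, so that $|\varphi_*|\to0$. Let $P$ project onto $\ker Y$, which lies in $V_s$. The optimality conditions for $\hat\theta$, which remain valid at $\lambda=0$, are
\[
(I-P)\varphi+\rho_NZ^aW(\varphi+\varphi_*)=\psi^a,\qquad PW(\varphi+\varphi_*)=0 .
\]
Hence $\mathcal L\varphi\approx\psi^a$, where $\mathcal L=I-P+(P+\rho_NZ^a)W$.

Put $\varphi_s=(I+\rho Z_s^a)^{-1}\psi_s^a$. This vector is bounded, lies in $V_s$, and satisfies $P\varphi_s=0$. By Proposition~\ref{prop:gauss}(c) and \eqref{eq:Za}, $\mathcal L\varphi_s\approx\psi_s^a$. So $\mathcal L(\varphi-\varphi_s)\approx0$ by \eqref{eq:psi}.

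We check that $\|\mathcal L^{-1}\|_\op$ is bounded. Suppose $\mathcal Lv=h$, that is,
\[
PWv=Ph,\qquad(I-P)v+\rho_NZ^aWv=(I-P)h .
\]
Pairing the second equation with $Wv$ and using the first gives $v^\top Wv\le C|v||h|$, hence $|Wv|^2\le C|v||h|$. The second equation then yields $|(I-P)v|\le|h|+C\|Z^a\|_\op\sqrt{|v||h|}$. With probability tending to one $PWP\succeq P/2$, and then the first equation yields $|Pv|\le C(|h|+|(I-P)v|)$. Together these give $|v|\le C(1+\|Z^a\|_\op)^2|h|$. We conclude that $\varphi\approx\varphi_s$.

\subsection{The Gaussian computation}
For fixed $s$, $(Y_s,\tilde{\mathbf e})\Rightarrow(G,\mathbf g)$, a Gaussian matrix and an independent Gaussian vector. The singular value decomposition of $G$ gives
\[
|\varphi_s|^2\ \Longrightarrow\ \sum_jg_j^2\,\frac{s\lambda_j(G)}{(s\lambda_j(G)+\rho)^2}.
\]
As $s\to\infty$, this converges in law to the right side of \eqref{eq:peak}, by \eqref{eq:tail} and \cite{rr}.

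For $\rho=0$, let $n=\min(s,s+a)$. The sum has the law of $s^{-1}g^\top S^{-1}g$, where $g\sim\mathcal N(0,I_n)$ and $S$ is an independent $n\times n$ Wishart matrix with $n+|a|$ degrees of freedom. This is the law of $\chi^2_n/(s\chi^2_{|a|+1})$ with independent numerator and denominator. It converges to $1/\chi^2_{|a|+1}$.\qed

\section{Verifying the Assumptions}\label{sec:verify}
In all three models $\E yy^\top=I$ and $|y|^2=N$, so (A1) holds. Let $T$ be the Markov operator with kernel $\ip{y,y'}^2/N$. By \eqref{eq:D}, $\delta_N$ is the norm of $T$ on functions of mean zero.

\subsection{Proof of Theorem \ref{thm:sphere}}
Let $t=\ip{x,x'}$. Laplace's integral formula is $Q_k(t)=\E_\upsilon(t+i\sqrt{1-t^2}\,\upsilon)^k$, where $\upsilon$ is a coordinate of a uniform unit vector in $\R^{d-1}$. Hence
\begin{equation}\label{eq:laplace}
|Q_k(t)|\le\E[B^{k/2}\mid t],\qquad B=t^2+(1-t^2)\upsilon^2 .
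\end{equation}
The variable $B$ has the law of $x_1^2+x_2^2$, which is $\mathrm{Beta}(1,d/2-1)$. In particular $\P(B>1-\eta)=\eta^{d/2-1}$.

\paragraph{Irreducibility.} The eigenvalue of $T$ on harmonics of degree $k\ge1$ is $\E[F(t)Q_k(t)]$, where $F=\ip{y,y'}^2/N$. We have $\E F=1$ and $0\le F\le N\le\binom{d+r}r\le2^{(1+C_0)d}$. So for a small $\eta=\eta(C_0)$ and large $d$,
\[
\E[F\one\{t^2>1-\eta\}]\le N\eta^{d/2-1}\le\tfrac12 .
\]
By \eqref{eq:laplace}, $|Q_k(t)|\le\E[B\mid t]^{1/2}\le1-(1-t^2)/4$. Every such eigenvalue is therefore at most $1-\eta/8$.

\paragraph{Incoherence.} Let $\ell=2j$ with $j\ge6$, and let $\nu=\lceil d/4\rceil$, which is at most $d/2-1$ for large $d$. For $1\le k\le r$, \eqref{eq:laplace} gives
\[
\E Q_k(t)^\ell\le\E B^{jk}=\prod_{i=1}^{jk}\frac{i}{i+d/2-1}\le\binom{jk+\nu}{\nu}^{-1}.
\]
Put $z=d/k\ge1/C_0$. Then $\log N(d,k)\le k\log(e(1+z))$, while
\[
\log\binom{jk+\nu}{\nu}\ge k\max\Big\{j\log\Big(1+\frac z{4j}\Big),\ \frac z4\log\Big(1+\frac jz\Big)\Big\}.
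\]
The first entry of the maximum is at least $6\log(1+z/24)$, which exceeds $3\log(e(1+z))$ for $z$ above an absolute constant $z_0$. For $1/C_0\le z\le z_0$, the second entry exceeds $3\log(e(1+z))$ once $j=j(C_0)$ is large. Thus $\E Q_k(t)^\ell\le N(d,k)^{-3}$ for all $0\le k\le r$, and
\[
\|\ip{y,y'}\|_{L^\ell}\le\sum_{k\in\mathcal K}N(d,k)^{1-3/\ell}\le(r+1)N^{1-3/\ell}.
\]
Since $N\ge\binom{d+r-2}{r}\ge e^{cr}$, we have $r=O(\log N)$. So (A3) holds with $\varepsilon=1/2$.\qed

\subsection{Proof of Theorem \ref{thm:tensor}}
The operator $T$ is the $p$th tensor power of the operator for one factor. The second eigenvalue of the latter is $2/(n+2)$ on the sphere and $2/n$ on the cube. So (A2) holds with $\gamma=1/2$.

With $t=\ip{x_1,x_1'}/n$, the left side of (A3) is $(\E t^\ell)^p$. It suffices to find a single $\ell$ with $\E t^\ell\le n^{-2.1}$ for all admissible $n$. For $n\ge105$ and $\ell\ge8$ we have $\E t^\ell\le\E t^8\le105n^{-4}\le n^{-3}$. For each of the finitely many smaller $n$, $\E t^\ell$ decreases to $\P(|t|=1)$ as $\ell\to\infty$. This probability is $0$ on the sphere. On the cube it is $2^{1-n}$, which is less than $n^{-2.1}$ for $n\ge7$.

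For $2\le n\le6$ there are $2^{(n-1)p}=o(N^2)$ sign tensors up to sign. So with probability tending to one, two rows agree up to sign.\qed

\subsection{Proof of Theorem \ref{thm:cube}}
Assume $r\le\vartheta d$ with $\vartheta<\vartheta_*$. Let $S$ be uniform among the sets of size at most $r$.

\paragraph{Irreducibility.} The eigenvalue of $T$ on the monomial indexed by $A\neq\emptyset$ is $\P(|S\triangle A|\le r)$. Since $r\le d/3$, we have $\P(|S|=r)\ge1/2$. Given $|S|=r$, the event $|S\triangle A|\le r$ requires $|S\cap A|\ge|A|/2$. By Markov's inequality this has probability at most $2\vartheta$. So (A2) holds with $\gamma=(1-2\vartheta)/2$.

\paragraph{Incoherence.} If $r\le d/121$, then $N\ge121^r$, and Bonami's inequality gives $\|\ip{y,y'}\|_{L^{12}}\le11^{r/2}\sqrt N\le N^{3/4}$. This is (A3) with $\varepsilon=1$ for every even $\ell\ge12$.

Now let $\varrho=r/d\in[1/121,\vartheta]$. We have $N\le2^{\mathsf h(\vartheta)d}$ and $\mathsf h(\vartheta)<1/2$. So for small constants $\eta,\varepsilon>0$, the Hamming distance between $x$ and $x'$ lies outside $[\eta d,(1-\eta)d]$ with probability at most $2^{1-(1-\mathsf h(\eta))d}\le N^{-2-2\varepsilon}$.

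Suppose the distance lies in this interval. Form $\lfloor\eta d\rfloor$ disjoint pairs, each made of a coordinate where $x,x'$ agree and one where they differ. We have $\ip{y,y'}/N=\E_S\prod_{i\in S}x_ix_i'$. Exchanging the two coordinates of the first pair split by $S$ preserves $|S|$ and reverses the sign of the product. Hence
\[
|\ip{y,y'}|/N\le\P(S\text{ splits no pair})\le(d+1)\big(1-2\varrho(1-\varrho)\big)^{\lfloor\eta d\rfloor}\le N^{-c}.
\]
For the middle inequality, note that the product measure of density $\varrho$ gives each set of size at most $r$ a mass of at least $2^{-\mathsf h(\varrho)d}\ge1/((d+1)N)$. Taking $\ell$ large proves (A3).

If $\liminf r/d>\vartheta_*$, then $N^2/2^d\to\infty$. So two of the $N$ points coincide with probability tending to one.\qed

\end{document}
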